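# Gaps, Geodesics and the Large-Sample Behavior of the SCDT Subspace Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest subspace classifier in signed cumulative distribution transform (SCDT) space has been interpreted, on visual evidence, through the geodesics of a generalized Wasserstein metric. We ask whether geodesics actually govern its decisions. We show that on large noisy training sets the classifier sees only the jumps of the transforms. For two warped templates with the same sequence of signs, observed in small Gaussian noise, its limiting error vanishes if and only if no geodesic joins the templates. For templates with three lobes we compute the limiting error. It can equal $1/2$ for classes that one training signal each would separate.

## 1. Introduction

Transport transforms turn deformations of the time axis into simple operations in a Hilbert space. The cumulative distribution transform does this for densities (Park et al., 2018), and the SCDT does it for signed signals (Aldroubi et al., 2022). The classifier of Rubaiyat et al. (2022a) represents each class by the span of its transformed training signals and assigns a test signal to the nearest span.

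Li, Rubaiyat and Rohde (2022) showed that two warps of one template are joined by a geodesic, while two arbitrary signals need not be. They also observed that the path from a test signal to its projection looks like a geodesic for the correct class and does not for the other classes. This suggests a question: *is the absence of a geodesic between two templates what allows the classifier to tell their classes apart?*

Without noise it need not be, since two templates joined by a geodesic can span different lines. Noise-free separation conditions are given by Shifat-E-Rabbi et al. (2021). The statistical analyses of Wang (2015) and Huang et al. (2015) concern subspaces of fixed dimension, whereas the span of noisy signals grows with the sample. For growing subspaces, Rudi et al. (2013) bound the mean reconstruction error within a class, which does not determine the decision between two classes. Closest in spirit is the work of Pauwels et al. (2018), who show that population ridge leverage scores of certain translation-invariant kernels are asymptotically functions of the local density. Our setting has no ridge and no such kernel structure. Noise in the transform itself is studied by Antil et al. (2026a,b).

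We answer the question affirmatively in the limit of many training signals and then small noise. The reason is an invariance principle (Theorem 2.2): every transform, in training and in testing, may be replaced by its jump part without changing distances to first order. The positions of the jumps are also what obstructs geodesics (Proposition 2.1). Theorem 3.1 then determines when the classifier succeeds.

Signals belong to $L^1[0,1]$. We write $P_V$ for the orthogonal projection onto a subspace $V$, $P_V^\perp=I-P_V$, and $d(x,V)=\|P_V^\perp x\|$. The notation $o_{\mathbb P}$ refers to convergence in probability as the sample size $N$ tends to infinity. Test signals are always independent of the training data.

## 2. Gaps of Time Series and Spans of Transforms

Section 2.1 introduces the jump part of the SCDT. Section 2.2 relates it to geodesics, and Section 2.3 to spans of training signals. Auxiliary lemmas are proved in the appendix.

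### 2.1 The SCDT and Its Staircase

We use the uniform reference on $(0,1)$. Any other reference changes the transform by a linear isometry. The SCDT is
$$\widehat s=\big((s^+)^*,\|s^+\|_1,(s^-)^*,\|s^-\|_1\big),$$
where $(s^\pm)^*$ is the quantile function of $s^\pm/\|s^\pm\|_1$, or zero if $s^\pm=0$. The generalized Wasserstein metric is $D_S(s,s')=\|\widehat s-\widehat{s'}\|$. A geodesic is a path whose length equals the distance between its ends. By strict convexity, one exists exactly when the segment from $\widehat s$ to $\widehat{s'}$ consists of transforms of signals (Li et al., 2022).

Place the two quantile functions side by side, as one function $f_s$ on $U=(0,1)\cup(1,2)$. Then $\widehat s\in\mathcal H=L^2(U)\oplus\mathbb R^2$. Everything below also holds if the two mass coordinates are dropped, as in Rubaiyat et al. (2022a).

The derivative of $f_s$ on $U$ is a positive measure $m_s$ of mass at most $2$. An atom of $m_s$ is a **gap** of $s$. Its position $u$ is its **level**, and $w_s(u)=m_s(\{u\})$ is its **width**. Let $\mathcal L(s)$ be the set of levels. The **staircase** of $s$ is
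$$\check s=\sum_{u\in\mathcal L(s)}w_s(u)H_u\in\mathcal H,\qquad H_u=\mathbf 1_{(u,\lceil u\rceil)}.$$

A finite partition of $U$ into intervals defines a *step space* $F\subset\mathcal H$, spanned by the indicators of the intervals and by $\mathbb R^2$. If the function part of $x\in\mathcal H$ has a finite positive derivative $m$ on $U$, then
$$d(x,F)^2\le\sum_I|I|\,m(I)^2. \tag{1}$$
For mesh $O(1/N)$ this is $O(1/N)$, and it is $o(1/N)$ if $m$ has no atoms. In particular, for every signal,
$$d(\widehat s,F),\ d(\check s,F)=O(N^{-1/2}),\qquad d(\widehat s-\check s,F)=o(N^{-1/2}). \tag{2}$$

### 2.2 Gaps and Geodesics

A **template** is a function $\varphi\in C^\infty[0,1]$ that is nonzero at both endpoints and has at least two zeros, all simple. The zeros cut $[0,1]$ into lobes of alternating sign. Each interior lobe produces one gap in the part of opposite sign, whose width is the length of the lobe. The levels are determined by ratios of sums of lobe masses, so they are unchanged by a warp $\varphi\mapsto g'\,\varphi\circ g$. The ordered list of lobe masses appears as an obstruction to signed transport in Ronan (2022).

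**Proposition 2.1.** *If two templates $\varphi_1,\varphi_2$ are joined by a geodesic, then $\mathcal L(\varphi_1)=\mathcal L(\varphi_2)$. The converse holds if they have the same sign at $0$.*

*Proof.* Put $f_\alpha=(1-\alpha)f_{\varphi_1}+\alpha f_{\varphi_2}$, and remove the levels of both templates from $U$. On each remaining interval $f_\alpha$ is $C^1$ with positive derivative. It therefore pushes Lebesgue measure to a measure equivalent to Lebesgue measure on an open interval.

The interpolated tuple is a transform exactly when its two push-forwards are mutually singular. This now means that $f_\alpha(u)\ne f_\alpha(v)$ for all remaining $u<1<v$. Hence a geodesic exists exactly when $f_0(u)-f_0(v)$ and $f_1(u)-f_1(v)$ have the same sign for all such $u,v$.

Suppose this holds, and let $\ell<1$ be a level of $\varphi_1$. Choose remaining points $v<v'$ of $(1,2)$ that $f_0$ maps into the negative lobe filling this gap. For remaining $u<\ell<u'<1$ we obtain $f_1(u)<f_1(v)<f_1(v')<f_1(u')$. Thus $f_1$ jumps at $\ell$. The other cases are symmetric.

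Conversely, suppose the levels and initial signs agree. Then each remaining point is mapped into the lobe with the same index by $f_0$ and by $f_1$, so the signs agree. ∎

### 2.3 Distances to the Span of a Training Set

A random signal has **diffuse gaps on an event $R$** if it has at least one gap on $R$ and the measure
$$A\mapsto\mathbb E\big[\mathbf 1_R\,\#(\mathcal L(s)\cap A)\big]$$
is finite and absolutely continuous. We omit $R$ when it has probability one.

**Theorem 2.2.** *Let $s_1,s_2,\dots$ be independent signals with a common law $\mu$ that has diffuse gaps. Put*
$$V_N=\operatorname{span}(\widehat s_1,\dots,\widehat s_N),\qquad \check V_N=\operatorname{span}(\check s_1,\dots,\check s_N).$$
*If the law of the test signal $s$ is absolutely continuous with respect to $\mu$, then*
$$\frac{d(\widehat s,V_N)}{d(\check s,\check V_N)}\longrightarrow1\quad\text{in probability.}$$
*Moreover, $\sqrt N\,d(\widehat s,V_N)$ and its reciprocal are tight.*

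*Proof.* Convergence in probability and tightness survive multiplication of the law by a fixed density, so we may assume that $s_0:=s$ has law $\mu$. Write $d_N$ and $\check d_N$ for the two distances. By Lemmas A.1 and A.2, $\sqrt N\check d_N$ and its reciprocal are tight.

We first show that a few more samples change $\check d_N$ very little. Let $n\le N$. Let $G$ be the Gram matrix of $\check s_0,\dots,\check s_N$. Let $G'$ be their Gram matrix after projection onto the orthogonal complement of $\check s_{N+1},\dots,\check s_{N+n}$. Lemma A.2, applied to all these signals, gives
$$G\ge G'\ge\Delta=\operatorname{diag}(\Delta_0,\dots,\Delta_N)>0.$$
Also $\operatorname{rank}(G-G')\le n$. Hence $\Delta^{1/2}(G'^{-1}-G^{-1})\Delta^{1/2}$ lies between $0$ and $I$ and has rank at most $n$, so its trace is at most $n$.

A diagonal entry of an inverse Gram matrix is the inverse squared distance from that vector to the span of the others. Exchangeability therefore gives
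$$\mathbb E\big[\Delta_0(\check d_{N+n}^{-2}-\check d_N^{-2})\big]\le n/N.$$
Since $\check d_N^2/\Delta_0$ is tight,
$$\check d_N/\check d_{N+n}\to1\quad\text{in probability as }N\to\infty\text{ and }n/N\to0. \tag{3}$$

Now fix $\kappa>0$ and put $N^+=N+\lceil\kappa N\rceil$. Apply Lemma A.4 with $p=0$ and arbitrarily small $\delta$, and then Lemma A.3. This gives
$$d_{N^+}\le\check d_N+o_{\mathbb P}(N^{-1/2}),\qquad \check d_{N^+}\le d_N+o_{\mathbb P}(N^{-1/2}).$$
Let $N^-$ be the largest integer with $(N^-)^+\le N$. By monotonicity,
$$\check d_{N^+}-o_{\mathbb P}(N^{-1/2})\le d_N\le\check d_{N^-}+o_{\mathbb P}(N^{-1/2}).$$
Let $\kappa\to0$ and use (3). ∎

**Remark 2.3.** The staircase records neither the amplitude of a signal nor the shape of any lobe. The discarded part $\widehat s-\check s$ is not small, and it may depend on the gaps in any way.

## 3. An Application: When the SCDT Subspace Classifier Succeeds

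We now add noise to the template-deformation model and compare two classes.

### 3.1 A Noisy Generative Model

Fix templates $\varphi_1,\varphi_2$ with level sets $\mathcal L_1,\mathcal L_2$. A signal of class $c$ is
$$s=g'\,\varphi_c\circ g+\varepsilon\eta, \tag{4}$$
where $g$ and $\eta$ are independent and satisfy the following conditions.

- The warp $g$ is a random increasing $C^\infty$ diffeomorphism of $[0,1]$, with $g'$, $1/g'$ and $|g''|$ bounded by a constant. Its law may depend on $c$.
- The noise $\eta$ is a centered Gaussian element of $C^1[0,1]$ whose Cameron–Martin space contains $C^\infty[0,1]$. Its law is the same for both classes. An example is integrated Brownian motion with independent standard normal initial value and slope.

Call the signal **regular** if $\varepsilon\|\eta\|_{C^1}\le c_0$, for a sufficiently small constant $c_0>0$. The following facts are proved in Appendix A.5.

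**(N1)** For each $\varepsilon>0$ the two class laws are mutually absolutely continuous. A signal is irregular with probability $O(\varepsilon^4)$.

**(N2)** A regular signal of class $c$ has exactly one level $u_\ell$ for each $\ell\in\mathcal L_c$, with width $w_\ell\ge w_0>0$. The error $|u_\ell-\ell|$ is less than a third of the least distance between distinct points of $\mathcal L_1\cup\mathcal L_2\cup\{0,1,2\}$. On the regular event, $(u_\ell)_\ell$ has a joint density.

**(N3)** The density $p^\varepsilon_{c,\ell}$ of $Z^\varepsilon_\ell=(u_\ell-\ell)/\varepsilon$ on the regular event converges in $L^1(\mathbb R)$, as $\varepsilon\to0$, to a positive probability density $p_{c,\ell}$. This limit is a mixture, over $g$, of centered Gaussian densities.

### 3.2 The Limiting Error

Draw $N$ independent training signals from each class, and let $V_N^{(c)}$ be the span of the transforms from class $c$. For a test signal $s$ of class 1, put $d_c=d(\widehat s,V_N^{(c)})$. Let $e_N(\varepsilon)$ be the probability that $s$ is assigned to class 2, with ties broken arbitrarily.

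**Theorem 3.1.**

*(a) If $\mathcal L_1\not\subseteq\mathcal L_2$, then $\lim_{\varepsilon\to0}\limsup_{N\to\infty}e_N(\varepsilon)=0$.*

*(b) If $\mathcal L_1\subseteq\mathcal L_2$, then $\liminf_{\varepsilon\to0}\liminf_{N\to\infty}e_N(\varepsilon)>0$.*

*(c) If $\mathcal L_1=\mathcal L_2=\{\ell\}$, then $\lim_{\varepsilon\to0}\limsup_{N\to\infty}|e_N(\varepsilon)-e_*|=0$, where*
$$e_*=\mathbb P\big(\xi_2\,p_{1,\ell}(Z)<\xi_1\,p_{2,\ell}(Z)\big).$$
*Here $Z,\xi_1,\xi_2$ are independent, $Z$ has density $p_{1,\ell}$, and each $\xi_c$ is distributed as $EE'/(E+E')$ for independent standard exponentials $E,E'$.*

*Proof.* Call an event *negligible* if its probability satisfies $\lim_{\varepsilon\to0}\limsup_N\mathbb P=0$. By (N1) we may suppose that $s$ is regular. Put $r=\max_c|\mathcal L_c|$.

*Step 1: upper bound for the correct class.* We claim that for $c=1$,
$$\lim_{M\to\infty}\limsup_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb P(Nd_c^2>M\varepsilon)=0. \tag{5}$$
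Fix $K\ge1$ and $\delta>0$, and put $n=\lfloor\delta N\rfloor$. Take a step space $F$ with mesh at most $\varepsilon/n$ on the windows $|u-\ell|\le K\varepsilon$, $\ell\in\mathcal L_1$, and at most $1/n$ elsewhere. Its dimension can be kept below $CKn$, where $C$ depends only on $r$. If all $|Z_\ell^\varepsilon|<K$, then (1) gives $d(\widehat s,F)^2\le r\varepsilon/n+o(1/n)$. By Lemma A.1 and bounded convergence,
$$\limsup_N\mathbb P(Nd_1^2>M\varepsilon)\le2CK\delta+\frac{2r}{\delta M}+2\mathbb P\big(\max_\ell|Z_\ell^\varepsilon|\ge K\big)+O(\varepsilon^4).$$
By (N3), this is small if we choose $K$ large, then $\delta$ small, then $M$ large. The same argument applies to a class-2 signal and its own span.

*Step 2: if $\mathcal L_1\subseteq\mathcal L_2$, then (5) also holds for $c=2$.* Write $V_N=V_N^{(2)}$. By monotonicity it suffices to bound $d(\widehat s,V_{2N})$. Fix $\varepsilon$. By (N1), Lemma A.3 applies with $\kappa=1$ and $t=\sqrt\varepsilon$. Take the added subspace there to be a step space $F$ of mesh $O(1/N)$. Together with (2), this gives
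$$d(\widehat s,V_{2N})\le\sum_{\ell\in\mathcal L_1}d(H_{u_\ell},V_N+F)+2\sqrt{\varepsilon/N} \tag{6}$$
outside a negligible event.

We isolate a single jump by averaging the others away. Fix $\ell\in\mathcal L_1$. Let $s'$ be an independent class-2 signal conditioned to be regular, and let $\mu^u$ be its conditional law given $u_\ell(s')=u$. By the joint density in (N2), the measure
$$\sigma_u=\int\big(m_{s'}-w_{s'}(u)\delta_u\big)\,d\mu^u(s')$$
has no atoms for almost every $u$ under the law of $u_\ell(s')$. Given the training set, put
$$\mathcal A=\{s':N\,d(\widehat{s'},V_N)^2\le M\varepsilon\},$$
and let $\mathcal U$ consist of those $u$ as above for which $\mu^u(\mathcal A)\ge1/2$.

For $u\in\mathcal U$, the vector $v=\int_{\mathcal A}\widehat{s'}\,d\mu^u$ lies within $\sqrt{M\varepsilon/N}$ of $V_N$. It equals $\bar wH_u+z$, where $\bar w\ge w_0/2$ and the derivative of $z$ lies between $0$ and $\sigma_u$. By (1),
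$$d(H_u,V_N+F)\le\frac2{w_0}\sqrt{M\varepsilon/N}+o(N^{-1/2}), \tag{7}$$
with a remainder that depends on $u$ but not on the training set.

Markov's inequality gives $\mathbb P(u_\ell(s')\notin\mathcal U)\le2\mathbb P(s'\notin\mathcal A)$. By (N3), for every $K$,
$$\mathbb P(u_\ell(s)\notin\mathcal U)\le2K\,\mathbb P(s'\notin\mathcal A)+\int_{\{p_{1,\ell}>Kp_{2,\ell}\}}p_{1,\ell}+o(1)$$
as $\varepsilon\to0$, uniformly in $N$. By Step 1, this is small if we choose $K$ and then $M$ large. Now (6) and (7) prove the claim.

*Step 3: spacings.* Cut $U$ at the multiples of $1/N$ and at the levels of the regular training signals of class $c$. Let $\alpha_{c,\ell},\beta_{c,\ell}$ be the distances from the test level $u_\ell$ to the two ends of its cell.

Since $u_\ell$ has a density, $Nu_\ell$ modulo $1$ is asymptotically uniform. If $\ell\notin\mathcal L_c$, no regular training level is nearby, so $(N\alpha_{c,\ell},N\beta_{c,\ell})$ converges in law to $(T,1-T)$ with $T$ uniform on $(0,1)$.

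Suppose $\ell\in\mathcal L_c$. Almost surely $Z_\ell^\varepsilon$ is a Lebesgue point of $p^\varepsilon_{c,\ell}$. Given $s$, the probability that no regular training level lies in $(u_\ell-a\varepsilon/N,\ u_\ell+b\varepsilon/N)$ therefore tends to
$$\exp\big(-(a+b)\,p^\varepsilon_{c,\ell}(Z_\ell^\varepsilon)\big). \tag{8}$$
By (N3), the event that a multiple of $1/N$ bounds the cell is negligible. Moreover, as $N\to\infty$ and then $\varepsilon\to0$,
$$\frac N\varepsilon(\alpha_{c,\ell},\beta_{c,\ell})\ \Longrightarrow\ \frac{(E_c,E_c')}{p_{c,\ell}(Z)}. \tag{9}$$
When $\ell\in\mathcal L_1\cap\mathcal L_2$, this holds jointly for $c=1,2$, with independent exponentials.

*Step 4: lower bound.* We claim that, outside a negligible event,
$$d_c^2\ge(1-2r\varepsilon)\sum_{\ell\in\mathcal L_1}w_\ell^2\,\frac{\alpha_{c,\ell}\beta_{c,\ell}}{\alpha_{c,\ell}+\beta_{c,\ell}}. \tag{10}$$
Let $F$ be the step space of the partition in Step 3. It contains the staircases of the regular training signals. Lemma A.4 with $\delta=\varepsilon^3$ gives a subspace $B$, independent of $s$, with $\dim B\le9\varepsilon^3N$ and
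$$d_c\ge d(\check s,F+B)-o_{\mathbb P}(N^{-1/2}).$$
We may replace $B$ by $P_F^\perp B$. For large $N$, the vector $v=P_F^\perp\check s$ is a sum of pieces $v_\ell$ supported on the distinct cells containing the $u_\ell$. Its squared norm is the sum in (10), and
$$d(\check s,F+B)^2=\|v\|^2-\|P_Bv\|^2.$$

For each cell put $t_I=\operatorname{Tr}(\mathbf 1_IP_B\mathbf 1_I)$. Then $\sum_It_I\le\dim B$, so the cells with $t_I>\varepsilon$ have total length at most $9\varepsilon^2$. By (N3), the event that one of them contains a test level is negligible. Outside that event,
$$\|P_Bv\|^2\le r\sum_\ell\|P_Bv_\ell\|^2\le r\varepsilon\|v\|^2.$$
For fixed $\varepsilon$, Step 3 shows that $1/(N\|v\|^2)$ is tight. The $o_{\mathbb P}$ term can thus be absorbed, which proves (10).

*Step 5: conclusion.* For (a), take $\ell\in\mathcal L_1\setminus\mathcal L_2$. By Steps 3 and 4, outside a negligible event, $Nd_2^2$ is bounded below by a variable converging in law to $w_0^2T(1-T)/2$. By (5), $Nd_1^2$ is of order at most $\varepsilon$. Hence $\{d_2\le d_1\}$ is negligible.

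For (b), use Step 2 to fix $M$ such that $\mathbb P(Nd_2^2>M\varepsilon)\le1/8$ for small $\varepsilon$ and large $N$. With probability at least $3/4$, the test signal then satisfies
$$\mathbb P(Nd_2^2\le M\varepsilon\mid s)\ge1/2.$$
Fix $\ell\in\mathcal L_1$, and let $\mathcal E$ be the event that $\alpha_{1,\ell}$ and $\beta_{1,\ell}$ both exceed $4M\varepsilon/(w_0^2N)$. By (8) and (N3), there is $q>0$ such that, for small $\varepsilon$ and large $N$, we have $\mathbb P(\mathcal E\mid s)\ge q$ with probability at least $3/4$. The two training sets are independent given $s$, so
$$\mathbb P\big(\mathcal E\cap\{Nd_2^2\le M\varepsilon\}\big)\ge q/4.$$
On $\mathcal E$, outside a negligible event, (10) gives $Nd_1^2>M\varepsilon$. This proves (b).

For (c), both templates have the same three signs. Let $\mathcal O$ be the set of $C^1$ signals with this sign sequence, simple zeros and nonzero end values. By Appendix A.5, the two class laws conditioned on $\mathcal O$ are equivalent and have diffuse gaps. Apply Theorem 2.2 to the training signals in $\mathcal O$, conditionally on their number. Each of their staircases is a multiple of a single $H_u$. Using the two that bound the cell of $u_\ell$, we get
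$$d_c^2\le(1+\varepsilon)\,w_\ell^2\,\frac{\alpha_{c,\ell}\beta_{c,\ell}}{\alpha_{c,\ell}+\beta_{c,\ell}}$$
outside a negligible event. With (9) and (10), it follows that $d_2^2/d_1^2$ converges in law to $\xi_2p_{1,\ell}(Z)/(\xi_1p_{2,\ell}(Z))$. This limit has no atom at $1$, which proves (c). ∎

**Corollary 3.2.** *Let the templates have the same number of zeros and the same sign at $0$. As $N\to\infty$ and then $\varepsilon\to0$, the error probabilities of both classes tend to zero if and only if no geodesic joins the templates. If a geodesic exists, both stay bounded away from zero.*

*Proof.* The two level sets have equal size, so either they coincide or neither contains the other. Apply Proposition 2.1, and Theorem 3.1 to each class. ∎

**Remark 3.3.** The criterion does not involve the laws of the warps or the covariance of the noise.

### 3.3 Examples

Take $\varphi_1(t)=\cos2\pi t$, which has the single level $1/2$.

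*Example 1.* Let $\varphi_2(t)=(1+bt)\cos2\pi t$ with $b>0$. Its outer lobes have unequal masses, so no geodesic joins it to $\varphi_1$. Both limiting errors are zero, however small $b$ is.

*Example 2.* Let $\varphi_2(t)=A(\cos2\pi t+\tfrac12)$ with $A>0$, and let $g$ be the identity. The level is again $1/2$, so a geodesic exists. Both limiting densities are centered Gaussians, and the second has standard deviation proportional to $1/A$. For one value of $A$ they coincide, and Theorem 3.1(c) gives $e_*=1/2$ for both classes.

On the other hand, $\widehat\varphi_1$ and $\widehat\varphi_2$ are not proportional. So with $N=1$ both errors tend to zero with $\varepsilon$. One training signal per class separates these classes, while a very large training set reduces the classifier to a coin toss.

## 4. Conclusion

For classes with diffuse gaps, the distance to the span of many transforms depends, to first order, only on the levels and widths of the gaps. In the noisy template model, this makes the geodesic interpretation of the classifier exact: among templates with a given sign sequence, it reliably separates precisely the pairs that no geodesic joins.

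These results concern continuous-time signals, with $N\to\infty$ taken first. We have not determined how large $N$ must be for a given $\varepsilon$, or the value of the positive limiting error when there are several gaps. The local subspace classifier of Rubaiyat et al. (2022b), which uses only nearby training signals, is not covered.

## A. Appendix

Let $s_1,s_2,\dots$ be independent with an arbitrary common law $\mu$. In Lemmas A.1 and A.3, $x_i$ stands either for $\widehat s_i$ throughout or for $\check s_i$ throughout, $x$ is the corresponding test vector, and $W_N=\operatorname{span}(x_1,\dots,x_N)$.

### A.1 An upper bound for the distance to a random span

The proof uses the standard fact that ridge leverage scores sum to an effective dimension (see, e.g., Bach, 2017).

**Lemma A.1.** *If the test signal has law $\mu$, then for every finite-dimensional subspace $F$ and every $t>0$,*
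$$\mathbb P\big(d(x,W_N)^2>t\big)\le\frac{2\dim F}N+2\,\mathbb E\min\Big(1,\frac{d(x,F)^2}t\Big).$$
*In particular, $\sqrt N\,d(x,W_N)$ is tight.*

*Proof.* Put $x_0=x$, $T=\sum_{i=0}^Nx_i\otimes x_i$ and $l_i=\langle x_i,(T+t)^{-1}x_i\rangle$. Suppose $d=d(x,W_N)>0$, and let $e=P_{W_N}^\perp x/d$. By Cauchy–Schwarz,
$$d^2=\langle x,e\rangle^2\le l_0\langle(T+t)e,e\rangle=l_0(d^2+t).$$
So $l_0>1/2$ whenever $d^2>t$.

Enlarge $F$ to $F'$ by adding every $x_i$ with $d(x_i,F)^2>t$. Bound the quadratic form of $T(T+t)^{-1}$ by that of $I$ on $F'$, and by that of $T/t$ on $F'^\perp$. This gives
$$\sum_il_i=\operatorname{Tr}T(T+t)^{-1}\le\dim F+\sum_i\min\big(1,d(x_i,F)^2/t\big).$$
The inequality follows by exchangeability. For tightness, take a step space of mesh about $1/(\delta N)$ and $t=M/N$. By (1), the bound is then $O(\delta+1/(\delta M))$ for large $N$. ∎

### A.2 Linear independence of staircases

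Suppose the signals have diffuse gaps on an event $R$, and call a sample *regular* if its copy of $R$ occurs.

**Lemma A.2.** *For the regular indices $i\le N$ there are almost surely positive variables $\Delta_i$, defined symmetrically in the sample, such that*
$$\Big\|\sum_{i\text{ regular}}c_i\check s_i\Big\|^2\ge\sum_{i\text{ regular}}\Delta_ic_i^2\quad\text{for all }c.$$
*On the event that $s_1$ is regular, $1/(N\Delta_1)$ is tight.*

*Proof.* Let $u_i$ be the first level of $s_i$, with width $w_i$. Let $h_i$ be its distance to $\{0,1,2\}$ and to all other levels of regular signals, including those of $s_i$. Almost surely these levels are distinct and finite in number. The intervals $(u_i-h_i/2,u_i+h_i/2)$ are disjoint. On the $i$th interval the sum is a step function with a single jump, of size $c_iw_i$, at the midpoint. Thus $\Delta_i=w_i^2h_i/4$ works.

Let $j$ be the density of the expected counting measure of levels. Almost surely $u_1$ is a Lebesgue point of $j$. Given $s_1$, the expected number of levels of other regular signals within $t/N$ of $u_1$ then tends to $2tj(u_1)$. Letting $t\to0$ proves tightness. ∎

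### A.3 Extra samples can replace any small subspace

The sampling step below is Maurey's empirical method (Pisier, 1981), applied to residuals.

**Lemma A.3.** *Fix a test law absolutely continuous with respect to $\mu$, and fix $\kappa,t>0$. There is $\delta>0$ such that, for any subspaces $B_N$ determined by the first $N$ signals with $\dim B_N\le\delta N$,*
$$\limsup_{N\to\infty}\mathbb P\Big(d(x,W_{N+\lceil\kappa N\rceil})>d(x,W_N+B_N)+\frac t{\sqrt N}\Big)\le t.$$

*Proof.* By absolute continuity, it suffices to treat the test law $\mu$ with a smaller $t$. Put $n=\lceil\kappa N\rceil$, fix $M,L>0$, and condition on the first $N$ signals.

Let $\rho=\sqrt NP_{W_N}^\perp x$ if this vector has norm at most $M$, and $\rho=0$ otherwise. Define $\rho_1,\dots,\rho_n\in W_{N+n}$ in the same way from the next $n$ signals. Let $\Sigma=\mathbb E[\rho\otimes\rho]$, and let $\Pi$ be its spectral projection for eigenvalues above $L/N$. Then $\operatorname{ran}\Pi\perp W_N$ and $\operatorname{rank}\Pi\le M^2N/L$.

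Given $x$, the vector
$$v=\frac1n\sum_{j=1}^n\langle\Sigma^{-1}\Pi\rho,\rho_j\rangle\rho_j\in W_{N+n}$$
has mean $\Pi\rho$. Its summands are conditionally independent, so
$$\mathbb E\|v-\Pi\rho\|^2\le\frac{M^2}n\,\mathbb E\langle\Sigma^{-1}\Pi\rho,\rho\rangle=\frac{M^2}n\operatorname{rank}\Pi\le\frac{M^4}{\kappa L}.$$

Let $B'$ be the orthogonal complement of $W_N\oplus\operatorname{ran}\Pi$ in $W_N+\operatorname{ran}\Pi+B_N$. Since $B'\perp\operatorname{ran}\Pi$ and $\dim B'\le\delta N$,
$$\mathbb E\|P_{B'}\rho\|^2=\operatorname{Tr}(P_{B'}\Sigma)\le\delta L.$$
If $\sqrt N\,d(x,W_N)\le M$, then $\|\rho-\Pi\rho-P_{B'}\rho\|\le\sqrt N\,d(x,W_N+B_N)$. In that case
$$\sqrt N\,d(x,W_{N+n})\le\|\rho-v\|\le\sqrt N\,d(x,W_N+B_N)+\|P_{B'}\rho\|+\|\Pi\rho-v\|.$$
Choose $M$ large by Lemma A.1, then $L$ large, then $\delta$ small, and apply Markov's inequality. ∎

### A.4 Comparison of the two spans

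**Lemma A.4.** *Suppose the signals have diffuse gaps on an event of probability $1-p$. Let $V_N$ be the span of all $N$ transforms, and $\check V_N$ the span of the staircases of the regular signals. For every $\delta>p$ there are subspaces $B_N$, determined by the training data, with $\dim B_N\le9\delta N$, such that for any test law*
$$d(\check s,\check V_N+B_N)\le d(\widehat s,V_N)+o_{\mathbb P}(N^{-1/2}),$$
$$d(\widehat s,V_N+B_N)\le d(\check s,\check V_N)+o_{\mathbb P}(N^{-1/2}).$$

*Proof.* Take a step space $F$ of mesh $O(1/N)$ and dimension at most $\delta N$. By (2), there are positive $\tau=\tau_N\to0$ with
$$\mathbb P\big(\sqrt N\,d(\widehat s_1-\check s_1,F)>\tau^3\big)\to0.$$
Put $a=\tau/\sqrt N$ and $b=\tau^2/\sqrt N$. Call $i$ *good* if it is regular, $\Delta_i\ge4a^2$, and $d(\widehat s_i-\check s_i,F)\le\tau^3/\sqrt N$. By Lemma A.2 and Markov's inequality, there are $pN+o_{\mathbb P}(N)$ other indices.

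Let $X$ and $Y$ be the operators with columns $\widehat s_i$ and $\check s_i$, for good $i$. Then $\|Yc\|\ge2a|c|$. The squared Hilbert–Schmidt norm of $P_F^\perp(X-Y)$ is at most $\tau^6$, so at most $\tau^2N$ of its singular values exceed $b$. Let $B^0$ be spanned by the corresponding left singular vectors, by $F$, and by $\widehat s_i,\check s_i$ for all indices that are not good. With probability tending to one, $\dim B^0\le3\delta N$. If this fails, set $B_N=0$.

Put $X_0=P_{B^0}^\perp X$ and $Y_0=P_{B^0}^\perp Y$, so that $\|X_0-Y_0\|\le b\le a$. The operators $Y_0$ and $Y$ agree on a subspace of codimension at most $\dim B^0$. Hence each of $X_0,Y_0$ has at most $\dim B^0$ singular values below $a$. Let $K_X,K_Y$ be the spans of the corresponding right singular vectors, and set
$$B_N=B^0+X_0K_X+Y_0K_Y.$$
Then $\dim B_N\le9\delta N$.

The orthogonal sum $B^0\oplus X_0K_X\oplus X_0K_X^\perp$ contains $V_N$. Write the projection of $v\in\mathcal H$ onto the last summand as $X_0c$, with $c\in K_X^\perp$. Then
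$$a|c|\le d(v,F),\qquad d(v-X_0c,B_N)\le d(v,V_N).$$
Since $Y_0c\in\check V_N+B_N$ and $\|X_0c-Y_0c\|\le b|c|$, we obtain
$$d(v,\check V_N+B_N)\le d(v,V_N)+\tau\,d(v,F).$$
Take $v=\widehat s$, and use (2) and $F\subseteq B_N$, to get the first inequality. Exchanging $X$ and $Y$ gives the second. ∎

### A.5 Properties of the noisy model

We use two standard facts (Bogachev, 1998). Translating a Gaussian measure by an element of its Cameron–Martin space gives an equivalent measure, and the norm of a Gaussian element has all moments. Since $\varphi_g=g'\,\varphi_c\circ g$ is smooth, these facts give (N1).

Let $\mathcal O\subset C^1[0,1]$ be the open set of signals with nonzero end values, simple zeros and the sign sequence of $\varphi_c$. By the implicit function theorem, the signed mass of each lobe is a $C^1$ function on $\mathcal O$, with derivative $h\mapsto\int_{\text{lobe}}h$. The levels, together with the two total masses, form smooth coordinates on the space of lobe masses. Thus the vector of levels $\mathbf u:\mathcal O\to\mathbb R^{\mathcal L_c}$ is $C^1$, and its derivative is onto even when restricted to smooth $h$.

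It follows that $\mathcal O$ has a countable open cover such that, on each member, $\mathbf u$ is a local diffeomorphism along translates of a fixed $|\mathcal L_c|$-dimensional space of smooth functions. Within that member, the preimage of a Lebesgue null set meets every such translate in a null set. By Fubini's theorem and equivalence under smooth translations, the preimage has probability zero. So $\mathbf u(s)$ has a density on the event $s\in\mathcal O$.

The bounds on $g$ give uniform positive lower bounds for $|\varphi_g|+|\varphi_g'|$ and for the absolute end values of $\varphi_g$. For small $c_0$, the $C^1$ ball of radius $c_0$ about $\varphi_g$ therefore lies in $\mathcal O$. On this ball the lobe masses differ from those of $\varphi_c$ by at most $c_0$, and the signals are uniformly bounded. Hence the levels stay close to those of $\varphi_c$ and the lobe lengths are bounded below. This proves (N2).

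For (N3), condition on $g$. The vector $Z=D\mathbf u(\varphi_g)\eta$ is a centered Gaussian, and it is nondegenerate by the surjectivity above. Gaussian regression gives $\eta=\sum_\ell Z_\ell h_\ell+\eta'$, where $\eta'$ is independent of $Z$, $D\mathbf u(\varphi_g)\eta'=0$, and $D\mathbf u(\varphi_g)h_\ell$ is the $\ell$th coordinate vector. For fixed $\eta'$, the map
$$z\mapsto\varepsilon^{-1}\Big[\mathbf u\Big(\varphi_g+\varepsilon\sum_\ell z_\ell h_\ell+\varepsilon\eta'\Big)-\mathbf u(\varphi_g)\Big]$$
converges to the identity in $C^1$ on every ball. By the change of variables formula and Scheffé's lemma, the conditional law of $(Z_\ell^\varepsilon)_\ell$ on the regular event converges to the law of $Z$ in total variation. Integrating over $\eta'$ and $g$ proves (N3). ∎
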